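# Which Safety Constraints Must Be Compatible? A Topological Criterion for Safe Feedback with Nonsmooth Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when static feedback, with values in a compact convex input set, can keep all Filippov solutions inside a union of intersections of smooth constraints. The all-components controller of Alyaseen, Atanasov and Cortés assumes that a single input increases all the constraints active at a boundary point. We determine how far this assumption can be relaxed. The Boolean formula of the safe set singles out *essential* sets of constraints, through the non-contractibility of certain simplicial complexes or of their Alexander duals. When the active gradients are independent, a strict conflict within an essential set forces a safety violation of fixed size under every measurable feedback. Conversely, a safe, generally discontinuous, feedback exists when every essential set is strictly compatible, provided the points where the usual assumption fails are neither switching points of the dynamics nor controlled equilibria. We also show that the existence of a safe feedback is undecidable, with the dimension as part of the input, even when the usual assumption fails at only one point.

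## 1. Introduction

Safety specifications often offer alternatives: a vehicle may pass on either side of an obstacle, and a network may lose some links but not others. The resulting safe sets have corners where several constraints are active, although only some of them need to stay satisfied. Continuous safety filters nevertheless ask for one input that serves all of these constraints. This paper asks how much of that requirement belongs to the design method and how much is imposed by static feedback itself.

*Literature review:* Nonsmooth barrier conditions for differential inclusions are developed in [2,3]. Alyaseen, Atanasov and Cortés [1] treat piecewise continuous dynamics and arbitrary nested unions and intersections. Their all-components quadratic program (QP) is feasible and safe when the active constraints admit a common inward input. Combinatorial barrier functions [4] reduce the size of such programs, and their refinement [5] obtains feasibility from a conjunctive compatibility assumption of the same kind. The work [6] avoids compatibility for unions by using a switching controller with memory. The difficulty that a memoryless controller has in choosing a side of an obstacle is well known [7]. It corresponds to the case of two constraints in our impossibility result.

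The works [8,9] give topological obstructions to safety under continuous feedback. They use the Euler characteristic of the whole safe set and provide necessary conditions. Our condition is local, concerns the Boolean formula, applies to discontinuous feedback, and has a converse.

Several ideas in the proofs are borrowed. Topological obstructions were transferred to Filippov feedback, for stabilization, in [10,11]. Our necessity proof is a retract argument in the style of Ważewski [12]. Joining controllers along transversal surfaces follows the patchy feedbacks of [13]. The link between monotone Boolean functions and contractibility comes from the study of decision trees [14], as does the alternating-sum test [15].

*Contributions:* We introduce *essential* sets of constraints and show that they are the ones whose compatibility matters.

- At a corner with independent gradients, a strict conflict in an essential set rules out even approximate safety, for any piecewise continuous dynamics (Theorem 4.1). At such corners, formulas that use each constraint once tolerate no strict conflict among the locally relevant constraints (Corollary 4.2).
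- All other conflicts can be tolerated, however they overlap, at points where a single mode is active and no input stops the system (Theorem 5.6). The controller is generally discontinuous and is not given by a QP.
- It is undecidable whether the design problem of [1] has a solution, even within a family where the compatibility assumption of [1] fails only at the origin (Theorem 6.1).

Under the side conditions of both, the first two results differ only in the case of zero margin (Corollary 5.7).

*Notation:* Inequalities between vectors are entrywise, $\mathbf 1$ is the vector of ones, and $z^\pm=\max(\pm z,0)$. We write $B_\epsilon(Q)$ for the open $\epsilon$-neighborhood of $Q$. For a finite set $T$, let $\sigma_T=\{q\in\mathbb R^T: q\ge0,\ \mathbf 1^\top q=1\}$. A *complex* on $T$ is a family $\Delta\subseteq 2^T$ closed under taking subsets. It is *void* if it has no members and *full* if it equals $2^T$. Its realization and its Alexander dual are
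$$|\Delta|=\{q\in\sigma_T:\operatorname{supp}q\in\Delta\},\qquad \Delta^*=\{T\setminus A: A\subseteq T,\ A\notin\Delta\}.$$
We call $\Delta$ contractible if $|\Delta|$ is. The empty space is not contractible.

## 2. Problem Statement

We adopt the setting of [1], with bounded inputs. Consider
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
where $\mathcal U\subset\mathbb R^m$ is nonempty, compact and convex. Finitely many disjoint open sets $\mathcal X_j$ have closures covering $\mathbb R^n$, and each has an associated continuous mode $(f_j,G_j)$ defined on $\mathbb R^n$. Let $\mathcal J(x)=\{j:x\in\operatorname{cl}\mathcal X_j\}$. The pair $(f,G)$ is measurable and agrees at each $x$ with a mode in $\mathcal J(x)$. Note that $\mathcal J(y)\subseteq\mathcal J(x)$ for $y$ near $x$.

The safe set is built from finitely many $C^1$ components $h_i$:
$$\mathcal C=\bigcup_{\ell\in\mathcal L}\ \bigcap_{i\in\mathcal I^\ell}\mathcal C_i,\qquad \mathcal C_i=\{x:h_i(x)\ge0\}.$$
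A *controller* is a measurable state feedback with values in $\mathcal U$. For any controller, Filippov solutions exist locally [16], and their velocities at $x$ belong to
$$\mathcal V(x)=\operatorname{co}\bigcup_{j\in\mathcal J(x)}\big(f_j(x)+G_j(x)\mathcal U\big).$$

**Definition 2.1 (Safe Controller).** Let $N$ be open. A controller is *safe on $N$* for a relatively closed set if every Filippov solution $\phi:[t_0,t_1]\to N$ that starts in the set remains in it. It is *safe* if it is safe on $\mathbb R^n$ for $\mathcal C$. •

We often cut a solution into finitely many arcs. If the controller agrees with a second controller near each interior point of an arc, then the closed arc is a Filippov solution for the second controller, provided it lies in its domain.

**Definition 2.2 (Compatible and Conflicting Sets).** Write $\dot h_i(x,j,u)=\nabla h_i(x)^\top(f_j(x)+G_j(x)u)$. A set $S$ of indices is

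1. *compatible at $x$* if some $u\in\mathcal U$ gives $\dot h_i(x,j,u)>0$ for all $i\in S$ and $j\in\mathcal J(x)$;
2. *conflicting at $x$* if there are weights $w_i\ge0$ with $\sum_{i\in S}w_i\dot h_i(x,j,u)<0$ for all $u\in\mathcal U$ and $j\in\mathcal J(x)$. •

Both properties persist near $x$. By compactness, the weights can be taken positive. If $\mathcal J(x)=\{j\}$, the minimax theorem shows that the two properties mean, respectively, that the margin
$$\mu_S(x)=\max_{u\in\mathcal U}\min_{i\in S}\dot h_i(x,j,u)$$
is positive and that it is negative.

For $x\in\partial\mathcal C$, let $T(x)=\{i:h_i(x)=0\}$. Let $\tilde{\mathcal I}(x)$ consist of the $i\in T(x)$ that belong to some $\mathcal I^\ell$ whose constraints all hold at $x$. The feasibility theorem of [1] uses its Assumption 1 in the following form: $\tilde{\mathcal I}(x)$ is compatible at every $x\in\partial\mathcal C$.

**Problem.** Determine which subsets of $T(x)$ must be compatible for a safe controller to exist. •

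## 3. Essential Sets of Constraints

A complex $\Delta$ on $T$ can be read as a list of the sets of constraints that may be violated together. The associated safe cone is
$$K_\Delta=\{z\in\mathbb R^T:\{i:z_i>0\}\in\Delta\}.$$
If $\Delta$ is neither void nor full and $b>0$, then
$$g_b(z)=\min_{A\in\Delta}\max_{i\notin A}z_i/b_i$$
is continuous, and $g_b(z)\le t$ if and only if $z-tb\in K_\Delta$.

For $x\in\partial\mathcal C$, let $\Delta_x$ consist of the sets $A\subseteq T(x)$ such that some $\mathcal I^\ell$ is disjoint from $A\cup\{i:h_i(x)<0\}$. Near $x$, the safe set is $\{z\in K_{\Delta_x}\}$, where $z=(-h_i)_{i\in T(x)}$.

**Definition 3.1 (Essential Set).** Let $\Delta$ be a complex on $T$ and let $S\subseteq T$. A *minor on $S$* is a complex of the form
$$\Gamma_B=\{A\subseteq S:A\cup B\in\Delta\},\qquad B\subseteq T\setminus S.$$
It is *trivial* if it is void, if it is full, or if both it and its dual on $S$ are contractible. The set $S$ is *essential* if some minor on $S$ is not trivial. It is *essential at $x$* if it is essential for $\Delta_x$. •

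A minor is thus obtained by fixing the truth values of the constraints outside $S$. A set that is essential for a minor of $\Delta$ is also essential for $\Delta$.

Let $E(x)$ be the set of $i$ such that $\{i\}$ is essential at $x$. Equivalently, some $B\in\Delta_x$ has $B\cup\{i\}\notin\Delta_x$. These are the constraints on which the formula depends locally. A set $\mathcal I^\ell$ that certifies $B\in\Delta_x$ must contain $i$, so $E(x)\subseteq\tilde{\mathcal I}(x)$.

Every essential set is contained in $E(x)$. Indeed, if $i\in S\setminus E(x)$, each minor on $S$ and its dual are void or cones with apex $i$. Assumption 1 of [1] therefore makes all essential sets compatible. The converse fails.

**Example 3.2 (A Harmless Conflict).** Let $h_i(x)=x_i$ on $\mathbb R^4$, and take
$$\mathcal C=(\mathcal C_1\cap\mathcal C_2)\cup(\mathcal C_2\cap\mathcal C_3)\cup(\mathcal C_3\cap\mathcal C_4),\qquad \dot x=(u-1,\,1,\,1,\,-u-1),\quad |u|\le2.$$
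Here $E(0)=\{1,2,3,4\}$, and $\{1,4\}$ is conflicting.

The complex $\Delta_0$ is the path $3\text{–}4\text{–}1\text{–}2$, and its dual is the path $3\text{–}1\text{–}4\text{–}2$. Both are contractible. Fixing the truth value of constraint 2 or 3 makes constraint 1 or 4 irrelevant. Hence no essential set contains both 1 and 4. Every essential set lies in $\{1,2,3\}$ or $\{2,3,4\}$, and both of these are compatible.

The controller with $u=2$ for $x_2\ge0$ and $u=-2$ for $x_2<0$ is safe. While $x_2<0$, the specification is $\mathcal C_3\cap\mathcal C_4$, and $x_3,x_4$ increase. Afterwards it is $\mathcal C_1\cup\mathcal C_3$, and $x_1,x_3$ increase.

No controller continuous at the origin is safe. Such a controller has $\dot x_1<0$ or $\dot x_4<0$ throughout a neighborhood of the origin. For small $\delta>0$, solutions then leave $\mathcal C$ from $(0,\delta,-\delta,0)$ or from $(0,-\delta,\delta,0)$. •

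## 4. Conflicts in Essential Sets Are Unsafe

We begin with the obstruction. The size of the violation does not depend on the controller, so neither higher gains nor finer smoothing of the barrier can remove it.

**Theorem 4.1 (Unavoidable Safety Violation).** Let $\bar x\in\partial\mathcal C$, and let the gradients $\nabla h_i(\bar x)$, $i\in T(\bar x)$, be linearly independent. If some set is both essential and conflicting at $\bar x$, then there is $\epsilon>0$ such that every controller has a Filippov solution that starts in $\mathcal C$ and reaches distance $\epsilon$ from $\mathcal C$.

**Proof.** Let $S$ be the set in question and $\Gamma=\Gamma_B$ a nontrivial minor on it. By independence, there are points arbitrarily near $\bar x$ with $h_i=0$ on $S$, $h_i<0$ on $B$, and $h_i>0$ on the rest of $T(\bar x)$. Fix such a point $x_0$, close enough that the remaining signs, the independence, and the conflict with positive weights $w_i$ all persist. Put
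$$z=(-w_ih_i)_{i\in S},\qquad \tau=\mathbf 1^\top z,\qquad g=g_{\mathbf 1}(z),$$
where $g_{\mathbf 1}$ is formed from $\Gamma$.

There are a closed ball $\mathcal B$ about $x_0$ and constants $\eta,M>0$ such that, on a neighborhood of $\mathcal B$, we have $\mathcal C=\{g\le0\}$ and
$$\nabla\tau(x)^\top v\ge2\eta,\qquad \|v\|\le M\qquad\text{for all }v\in\mathcal V(x).$$
Since $z$ is a submersion at $x_0$, it has a continuous local right inverse $\iota$ with $\iota(0)=x_0$. Choose $a>0$ so small that curves of speed at most $M$ starting in $\iota(\{\|y\|_1\le2a\})$ stay in $\operatorname{int}\mathcal B$ for time $a/\eta$. Set $\theta=a/(2|S|)$.

The compact set $\mathcal B\cap\{g\ge\theta\}$ has positive distance from $\mathcal C$ and does not depend on the controller. Suppose that some controller has no Filippov solution in $\mathcal B$ going from $\{g\le0\}$ to $\{g\ge\theta\}$. We show that $\Gamma$ and $\Gamma^*$ are contractible, which is a contradiction.

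**Step 1: Smoothing.** Let $X_\delta$ be the mollification of the closed-loop field at scale $\delta$. For small $\delta$, we have $\nabla\tau^\top X_\delta\ge\eta$ and $\|X_\delta\|\le M$ on $\mathcal B$. Its trajectories in $\mathcal B$ thus have uniformly bounded duration and speed. As $\delta\to0$, any sequence of them has a subsequence converging to a Filippov solution [16, §7]. We can therefore fix $\delta$ such that no trajectory of $X_\delta$ in $\mathcal B$ goes from $\{g\le0\}$ to $\{g\ge\theta\}$. Hitting times of level sets of $\tau$ are continuous for this flow.

**Step 2: $\Gamma$ is contractible.** Consider the cone consisting of $0$ and the points $y=sq$, with $q\in|\Gamma|$ and $0\le s\le a$. It lies in $K_\Gamma$. Flow forward from $\iota(y)$ until $\tau=a$, and let $z'$ be the final value of $z$.

By Step 1, $z'-\theta\mathbf 1\in K_\Gamma$. Its entries sum to $a/2>0$. Hence
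$$y\mapsto (z'-\theta\mathbf 1)^+/\|(z'-\theta\mathbf 1)^+\|_1$$
is a continuous map from the cone to $|\Gamma|$. In particular, $|\Gamma|$ is nonempty.

On the base $s=a$ we have $z'=aq$, so the image has support in $\operatorname{supp}q$. The restriction to the base is therefore homotopic to the identity of $|\Gamma|$ along straight segments. Since it extends to the cone, the identity is null-homotopic.

**Step 3: $\Gamma^*$ is contractible.** Consider the cone consisting of $\theta\mathbf 1$ and the points $y=\theta\mathbf 1-sq$, with $q\in|\Gamma^*|$ and $0\le s\le a$. The entries of $y$ equal $\theta$ on $S\setminus\operatorname{supp}q$, which is not in $\Gamma$. Thus $g_{\mathbf 1}(y)\ge\theta$, and the same holds at the apex. Flow backward from $\iota(y)$ until $\tau=-a/2$, and let $z'$ be the final value of $z$.

By Step 1, $z'\notin K_\Gamma$, so $\{i:z'_i\le0\}\in\Gamma^*$. Hence $y\mapsto (z')^-/\|(z')^-\|_1$ maps the cone continuously to $|\Gamma^*|$. On the base, $z'=\theta\mathbf 1-aq$, and the image has support in $\operatorname{supp}q$. We conclude as in Step 2. •

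The next result covers the multi-agent specification of [1] and the nested threshold rules of [4] in which no component is repeated.

**Corollary 4.2 (Formulas Without Repetition).** Let $\mathcal C$ be built by nested operations "at least $p$ out of $q$", which include unions and intersections, with each component used once. Suppose that $E(x)$ is conflicting at some $x\in\partial\mathcal C$ where the gradients indexed by $T(x)$ are independent. Then the conclusion of Theorem 4.1 holds.

**Proof.** Substitute the truth values of the components outside $T(x)$ and remove the gates that become constant. What remains is a formula without repetition, on a nonempty set $S$, whose gates have $1\le p\le q$. Its complex $\Gamma$ is a minor of $\Delta_x$.

In the multilinear polynomial representing this formula, the coefficient of the product of all variables is
$$\sum_{A\in\Gamma}(-1)^{|A|}.$$
For a single gate this equals $(-1)^{q-p}\binom{q-1}{p-1}\ne0$. These coefficients multiply under composition on disjoint sets of variables, so the sum is nonzero. In particular, $S=E(x)$. The sum vanishes for every trivial complex on $S$, since a contractible space has Euler characteristic one. Thus $E(x)$ is essential. •

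## 5. Safe Control Through Inessential Conflicts

We now show that the obstruction of Theorem 4.1 has a converse. We first treat a single conflict, then give two ways of combining controllers, and finally reduce overlapping conflicts to a single one.

### 5.1 A Single Conflict

The model problem is $\dot z=p$ with $p\in\sigma_S$: one unit of load must be shared among the constraints at every instant.

Fix a complex $\Gamma$ on $S$. Call a Lipschitz field $Y$ on $\sigma_S$ *admissible* if it vanishes on $|\Gamma|$ and $q+Y(q)\in\sigma_S$ for all $q$. Its forward flow preserves $\sigma_S$. An *admissible map* is a finite composition of forward flow maps of admissible fields. Lemma A.1 shows that, if $\Gamma$ and $\Gamma^*$ are contractible, admissible maps can send $\sigma_S$ into any neighborhood of $|\Gamma|$.

**Lemma 5.1 (Safe Load Sharing).** Let $\Gamma$ and $\Gamma^*$ be contractible. There is a locally Lipschitz map $p:\mathbb R^S\setminus\{0\}\to\sigma_S$ such that:

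1. $p(z)=(z^++z^-)/\|z\|_1$ on $K_\Gamma\setminus\{0\}$;
2. a continuous curve with $z(0)\in K_\Gamma$ that is nonzero and solves $\dot z=p(z)$ for $t>0$ remains in $K_\Gamma$.

**Proof.** Choose admissible maps $\Phi_1,\Phi_2,\dots$ successively so that
$$\Phi_i\circ\dots\circ\Phi_\nu(\sigma_S)\subseteq B_{1/\nu}(|\Gamma|)\qquad\text{for all }i\le\nu.\tag{2}$$
This is possible by Lemma A.1, because the earlier maps are continuous and fix $|\Gamma|$.

The time-$t$ map of an admissible field $Y$ is also the transition map of $\lambda(s)Y$, for any $\lambda\ge0$ with integral $t$. We may take $\lambda$ to vanish at the ends of its interval and to have arbitrarily small height and slope. Concatenating such fields backward in $s$ gives a bounded, globally Lipschitz field $Y(s,q)$ and times $0=s_0>s_1>\cdots\to-\infty$ with the following properties. Each $Y(s,\cdot)$ is admissible, $Y=0$ for $s\ge0$, and the transition map from $s_\nu$ to $s_{\nu-1}$ is $\Phi_\nu$.

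With $\rho=\|z^+\|_1$, define
$$p(z)=\frac{z^-+z^++\rho\,Y(\log\rho,z^+/\rho)}{\|z\|_1}.$$
The last term of the numerator, set to zero when $\rho=0$, is Lipschitz in $z^+$. Admissibility gives $p(z)\in\sigma_S$ and property 1.

Solutions of $\dot z=(z^++z^-)/\|z\|_1$ preserve the sign of each entry as long as $z\ne0$. By uniqueness, property 2 follows when $z(0)\ne0$.

If $z(0)=0$, then $z(t)\ge0$ and $\|z(t)\|_1=t$. In the variables $q=z/t$ and $s=\log t$, the equation becomes $dq/ds=Y(s,q)$. For large $i$, the point $q(s_{i-1})$ belongs to the left side of (2) for every $\nu\ge i$, and hence to $|\Gamma|$. Since $Y$ vanishes there, $q$ remains in $|\Gamma|$. •

The model can be reproduced in the nonlinear system, up to a change of time.

**Lemma 5.2 (One Inessential Conflict).** Let $N$ be open, let $z\in C^1(N,\mathbb R^T)$, and let $\Delta$ be a complex on $T$. Let $w\ge0$ have nonempty support $S$ that is not essential. Suppose there are inputs $u^i\in\mathcal U$, $i\in S$, such that for all $x\in N$ and $j\in\mathcal J(x)$ the vectors $v^i=Dz(x)(f_j(x)+G_j(x)u^i)$ satisfy
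$$w^\top v^i>0,\qquad v^i_l<0\quad\text{for all }l\in T\setminus\{i\}.\tag{3}$$
Then some controller is safe on $N$ for $\{z\in K_\Delta\}$.

**Proof.** Let $V(x)=(v^i_l)_{l,i\in S}$, computed with $(f(x),G(x))$. If $R=\{i:\lambda_i<0\}$ is nonempty, then
$$\sum_{l\in R}w_l(V\lambda)_l=\sum_{i\in S}\lambda_i\sum_{l\in R}w_lv^i_l<0,$$
because by (3) the inner sum is positive for $i\in R$ and negative otherwise. Hence $V\lambda\ge0$ implies $\lambda\ge0$. It follows that $V$ is invertible with nonnegative inverse.

For each $B\subseteq T\setminus S$, let $p_B$ be the map of Lemma 5.1 for $\Gamma_B$, extended by any value in $\sigma_S$ at zero. If $\Gamma_B$ is void or full, take a constant map into $\sigma_S$ instead. With $B(x)=\{l\notin S:z_l(x)>0\}$, define
$$\lambda(x)=V(x)^{-1}p_{B(x)}(z_S(x)),\qquad k(x)=\sum_{i\in S}\frac{\lambda_i(x)}{\|\lambda(x)\|_1}\,u^i.$$
Then $Dz_S(f+Gk)=p_B(z_S)/\|\lambda\|_1$, and $\|\lambda\|_1$ is locally bounded above and away from zero.

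By (3), along every Filippov solution $w^\top z$ strictly increases and each $z_l$ with $l\notin S$ strictly decreases. Cut the solution at the finitely many times when one of these functions vanishes. In the interior of each arc, $z_S\ne0$ and $B(x)$ is constant near the solution. Its value there equals its value at the initial point of the arc. Thus $z_S$ solves $\dot z_S=p_B(z_S)$ after a bi-Lipschitz change of time.

If the arc starts with $z\in K_\Delta$, it starts with $z_S\in K_{\Gamma_B}$. This persists, by Lemma 5.1 or because $\Gamma_B$ is full. Since $K_\Delta$ is closed, the arc also ends with $z\in K_\Delta$. •

### 5.2 Combining Controllers

Convex combinations of discontinuous safe controllers need not be safe. We therefore join them along surfaces on which solutions cannot slide.

**Lemma 5.3 (Gluing).** Let $P$ be relatively closed in an open set $N$, and let $k_0$ be safe on $N\setminus P$ for a given relatively closed subset of $N$. Suppose that each $x\in P$ has $0\notin\mathcal V(x)$ and a neighborhood on which some controller is safe for that set. Then some controller is safe on $N$ and equals $k_0$ outside any prescribed neighborhood of $P$.

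**Proof.** Fix $x\in P$. By separation and scaling, there is $\zeta$ with $\zeta^\top v>\|v\|$ for all $v\in\mathcal V(y)$ and all $y$ in a ball about $x$. Shrink the ball so that the local controller is safe on it. For small $\rho$, the open set
$$L=\{y:|\zeta^\top(y-x)|+\|y-x\|<\rho\}$$
has its closure in the ball. Both functions $\zeta^\top(y-x)\pm\|y-x\|$ strictly increase along solutions in the ball. Thus a solution meets $\partial L$ at most twice while it stays in the ball, and finitely often on any compact time interval.

Using a compact exhaustion of $N$, cover $P$ by a sequence of such sets that is locally finite in $N$ and has closures in the prescribed neighborhood. At each point, use the local controller of the first set containing it, and use $k_0$ if there is none. Cutting a solution at its finitely many boundary times gives arcs that are each governed by one safe controller. •

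**Lemma 5.4 (From Approximate to Exact Safety).** Let $g$ be continuous on an open set $N$. Suppose that for each $\epsilon>0$ there is a controller $k_\epsilon$ under which no Filippov solution in $N$ goes from $\{g\le\epsilon\}$ to $\{g\ge2\epsilon\}$. Then some controller is safe on $N$ for $\{g\le0\}$.

**Proof.** For $\epsilon=8^{-\nu}$, $\nu\in\mathbb N$, the open sets $\{\epsilon/2<g<4\epsilon\}$ are disjoint. Use $k_\epsilon$ on each of them and a constant input elsewhere. A solution that leaves $\{g\le0\}$ has, for one such $\epsilon$, an arc that goes from $g=\epsilon$ to $g=2\epsilon$ and stays between these levels. This arc is a solution for $k_\epsilon$, a contradiction. •

### 5.3 Overlapping Conflicts

Lemma 5.4 allows us to move the constraints slightly. We let them recede for a short time, at rates chosen so that only one minimal conflict remains. Below, compatibility and conflict for a map $z$ refer to the components $-z_i$.

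**Lemma 5.5 (Reduction to One Conflict).** Let $N$ be open, with $\mathcal J(x)$ a singleton and $0\notin\mathcal V(x)$ for all $x\in N$. Let $z\in C^1(N,\mathbb R^T)$, and let $\Delta$ be a complex on $T$ whose essential sets are compatible at every point of $N$. Then some controller is safe on $N$ for $\{z\in K_\Delta\}$.

**Proof.** We use induction on $|T|$. There is nothing to prove if $\Delta$ is void or full, which covers $T=\emptyset$. By Lemma 5.3 with $P=N$, it suffices to find a controller that is safe near each $x\in N$. Each step below applies to every map $z$ satisfying the hypothesis.

**Step 1: $z(x)\ne0$.** Near $x$, the set is described by a minor on the smaller index set $\{i:z_i(x)=0\}$. Its essential sets are essential for $\Delta$, so the induction hypothesis applies.

**Step 2: $z(x)=0$ and $T$ is conflicting at $x$.** Let $F=Dz(x)\mathcal V(x)$. The closed convex set $F+\mathbb R^T_{\ge0}$ has nonempty interior. It omits $0$ and contains large multiples of $\mathbf 1$, so its boundary meets the open positive orthant.

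Points with a unique supporting hyperplane are dense in this boundary, because convex functions are differentiable almost everywhere. Choose such a point $b>0$. Its normal $w\ge0$ can be scaled so that
$$w^\top b=1,\qquad w^\top v\ge1\quad\text{for all }v\in F.$$
The set $S=\operatorname{supp}w$ is not compatible, and hence not essential.

For each $i\in S$ there is $v^i\in F$, produced by an input $u^i$, with $v^i_l<b_l$ for all $l\ne i$. Otherwise, separation would give a nonzero $w'\ge0$ with $w'_i=0$ and $w'^\top v\ge w'^\top b$ on $F$. This would be a second supporting hyperplane at $b$.

Fix $\kappa\in(0,1)$ such that $v^i_l<\kappa b_l$ for all $i\in S$ and $l\ne i$. Put $\tau=w^\top z$ and $g=g_b(z)$. For $\epsilon>0$, define
$$\psi(\tau)=\tfrac32\epsilon+\kappa\big(\tau-\tfrac32\epsilon\big),\qquad \hat z=z-\psi(\tau)b.$$
Under $u^i$, the velocity of $\hat z$ at $x$ is $\hat v^i=v^i-\kappa(w^\top v^i)b$. It satisfies
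$$w^\top\hat v^i=(1-\kappa)w^\top v^i>0,\qquad \hat v^i_l\le v^i_l-\kappa b_l<0\quad(l\ne i).$$
Since $D\hat z$ does not depend on $\epsilon$, these inequalities hold on a neighborhood $N'$ of $x$ that is independent of $\epsilon$. We shrink $N'$ so that $\tau$ strictly increases along all solutions in it. Lemma 5.2 gives a controller $\hat k$ that is safe on $N'$ for $\{\hat z\in K_\Delta\}=\{g\le\psi(\tau)\}$.

Let $c_-=\psi(\epsilon)$ and $c_+=\psi(2\epsilon)$, so that $\epsilon<c_-<c_+<2\epsilon$. The map $z-c_\pm b$ can vanish only where $\tau=c_\pm$. Step 1 and Lemma 5.3 therefore give controllers $k_\pm$ that are safe on $N'\setminus\{\tau=c_\pm\}$ for $\{g\le c_\pm\}$. Define
$$k_\epsilon=\begin{cases}k_-,&\tau<\epsilon,\\ \hat k,&\epsilon\le\tau\le2\epsilon,\\ k_+,&\tau>2\epsilon.\end{cases}$$
Solutions pass through these regions in order, and the three invariant sets match at the two interfaces. A solution that starts with $g\le\epsilon$ thus keeps $g\le c_+<2\epsilon$. Lemma 5.4 completes this step.

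**Step 3: $z(x)=0$ and $T$ is not conflicting at $x$.** If $T$ is compatible, a constant input is safe near $x$. Otherwise its margin is zero. Choose $\zeta$ with $\zeta^\top v>0$ on $\mathcal V(x)$, and put
$$\tau(y)=\zeta^\top y,\qquad \tilde z=z+\tau\mathbf 1,\qquad g=g_{\mathbf 1}(z).$$
The set $T$ is conflicting at $x$ for $\tilde z$. If $\zeta$ is scaled small enough, all essential sets remain compatible for $\tilde z$. Both properties hold on a neighborhood $N'$ on which $\tau$ strictly increases along solutions.

For every $c\in\mathbb R$, Steps 1 and 2 and Lemma 5.3 apply to $\tilde z-c\mathbf 1$. They give a controller that is safe on $N'$ for $\{g+\tau\le c\}$. On the slab $\nu\epsilon/2\le\tau<(\nu+1)\epsilon/2$, $\nu\in\mathbb Z$, use the controller for $c=(\nu+3)\epsilon/2$.

Within its slab, each invariant set contains $\{g\le\epsilon\}$ and is contained in $\{g\le3\epsilon/2\}$. The invariant sets grow with $\nu$, and solutions visit the slabs in increasing order. Hence a solution that starts with $g\le\epsilon$ keeps $g\le3\epsilon/2$, and Lemma 5.4 applies. •

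**Theorem 5.6 (Existence of a Safe Controller).** Suppose that every $x\in\partial\mathcal C$ satisfies at least one of the following:

- (a) $E(x)$ is compatible;
- (b) every essential set at $x$ is compatible, $\mathcal J(x)$ is a singleton, and $0\notin f(x)+G(x)\mathcal U$.

Then a safe controller exists. It can be chosen smooth outside any prescribed neighborhood of the set of boundary points where (a) fails.

**Proof.** Let $P\subseteq\partial\mathcal C$ be the set where (a) fails. For boundary points $y$ near $x$, the complex $\Delta_y$ is a minor of $\Delta_x$, so $E(y)\subseteq E(x)$. An input that verifies (a) at $x$ therefore verifies it at all nearby boundary points. In particular, $P$ is closed.

A partition of unity gives a smooth controller $k_0$ on $\mathbb R^n\setminus P$ whose value verifies (a) at each $y\in\partial\mathcal C\setminus P$. Near such a point, all $h_i$ with $i\in E(y)$ increase along solutions, and these components determine membership in $\mathcal C$. Hence $k_0$ is safe on $\mathbb R^n\setminus P$.

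At $x\in P$, condition (b) gives the hypotheses of Lemma 5.5 on a neighborhood of $x$, with $\Delta=\Delta_x$ and $z=(-h_i)_{i\in T(x)}$. Lemma 5.3 completes the proof. •

Theorems 4.1 and 5.6 together give the following answer to our problem.

**Corollary 5.7 (Exact Criterion).** Assume the following at each $x\in\partial\mathcal C$ where $E(x)$ is not compatible: the gradients indexed by $T(x)$ are independent, $\mathcal J(x)$ is a singleton, $0\notin f(x)+G(x)\mathcal U$, and no essential set has zero margin. Then a safe controller exists if and only if, at every boundary point, every essential set is compatible.

## 6. Application to a Load Allocation Problem

Problem 1 of [1] asks for a safe controller that is continuous wherever the dynamics are continuous and that solves a feasible convex program. It thus permits discontinuities at switching points of the dynamics. We show that this makes its solvability undecidable.

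Let $r\ge2$. Let $\gamma(x)=2$ for $x_1>0$ and $\gamma(x)=1$ otherwise, and consider on $\mathbb R^r$
$$\dot x=\gamma(x)(u-x),\qquad \mathcal U=\{u:\mathbf 1^\top u=1,\ u\ge-\mathbf 1\}.\tag{4}$$
Unit $i$ is overloaded when $x_i>0$. A complex $\Delta$ on $\{1,\dots,r\}$, which has a vertex and is not full, lists the sets of units that may be overloaded together. The safe set is
$$\mathcal C=K_\Delta\cap\{\|x\|\le r+1\},\tag{5}$$
with components $h_i=-x_i$ and $h_0=(r+1)^2-\|x\|^2$.

The vertices $u^i=(r+1)e_i-\mathbf 1$ of $\mathcal U$ have norm less than $r+1$, so every input points strictly into the ball on its boundary. If $x_i\ne0$, the input $u^i$ increases every component that vanishes at $x$. Hence Assumption 1 of [1] holds at every boundary point except the origin. Moreover, the convex piece of $\mathcal C$ associated with a maximal face $A$ of $\Delta$ is invariant under the constant input $u^i$, for any $i\in A$. Thus $\mathcal C$ is always a union of sets that can each be kept safe.

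**Theorem 6.1 (Undecidability of Safe Feedback Design).** For (4)–(5), the following are equivalent:

1. a safe controller exists;
2. Problem 1 of [1] has a solution;
3. $\Delta$ and $\Delta^*$ are contractible.

No algorithm decides these properties from $r$ and $\Delta$.

**Proof.** Clearly 2 implies 1. At the origin, $\{1,\dots,r\}$ is conflicting and its only minor is $\Delta$. Thus 1 implies 3 by Theorem 4.1.

Assume 3, and let $p$ be given by Lemma 5.1, with any value in the simplex at zero. Let $\tau=\mathbf 1^\top x$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one near the origin and is supported in $\{\|x\|_1<1/2\}$. The controller
$$k=(1-\chi\tau)p+\chi x$$
takes values in $\mathcal U$ and is locally Lipschitz off the origin. The closed loop is
$$\dot x=\gamma\big[(1-\chi\tau)p(x)-(1-\chi)x\big].$$

Off the origin, the factor $\gamma$ only changes time. On $K_\Delta\setminus\{0\}$, the $i$th entry of the bracket is a combination of $|x_i|$ and $x_i$, so signs are preserved as in Lemma 5.1. Near the origin, $\tau$ strictly increases, and solutions leaving the origin are time changes of solutions of $\dot x=p(x)$. By Lemma 5.1 they stay in $K_\Delta$. The ball is invariant under every controller, so $k$ is safe.

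The only discontinuity of $k$ is at the origin, where (4) is also discontinuous. The requirement of a convex program is met trivially, since $k(x)$ minimizes $\|u-k(x)\|^2$ over $\mathcal U$. This proves 2.

Finally, take any finite complex $\Delta$ with a vertex, and enlarge its ground set by four indices that belong to no face. Then $\Delta^*$ contains every set of size at most three, so it is simply connected. If $\Delta$ is acyclic, so is $\Delta^*$ by Alexander duality. The Hurewicz and Whitehead theorems then make $\Delta^*$ contractible. For these instances, property 3 is therefore equivalent to the contractibility of $\Delta$. That question is undecidable by a theorem of Novikov; see [17, Appendix]. •

**Remark 6.2 (Both Complexes Are Needed).** Apply the last construction to an acyclic complex that is not simply connected, such as a triangulated Poincaré homology sphere with one facet removed. Then $\Delta^*$ is contractible, but its dual $\Delta$ is not. The safe set built from $\Delta^*$ admits no safe controller, although its complex is contractible and both complexes have the homology of a point. •

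## 7. Conclusions

We identified the sets of active constraints whose compatibility governs the existence of safe static feedback, under the conditions of Corollary 5.7. At corners with independent gradients, formulas without repetition leave no room for a strict conflict among the relevant constraints. Repeated constraints can make conflicts harmless, and deciding when they do is as hard as recognizing contractible complexes.

Our sufficient condition does not cover general conflicts at switching points or controlled equilibria. The necessary condition does not cover dependent gradients, and neither decides the case of zero margin on an essential set. These cases, and the design of minimally invasive filters in the presence of inessential conflicts, remain open.

## Appendix A. Shrinking a Simplex onto a Subcomplex

We use three published results.

- **Small complexes [18].** A $\mathbb Z_2$-acyclic complex with at most seven vertices is collapsible.
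- **Smooth regular neighborhoods [19].** A finite subcomplex $A$ of a smoothly triangulated closed manifold $M$ has arbitrarily small regular neighborhoods $N_1$ that are smooth compact submanifolds. As for any regular neighborhood, $N_1\simeq A$ and $M\setminus\operatorname{int}N_1\simeq M\setminus A$.
- **Relative h-cobordism theorem [20].** Let $W$ be a compact, simply connected smooth manifold of dimension at least six. Suppose that $\partial W$ is the union of two compact codimension-zero submanifolds $N_0,N_1$ meeting along their common boundary, and that both inclusions $N_i\subset W$ are homotopy equivalences. Then $W$ is $N_0\times[0,1]$ with rounded corners, with $N_0$ corresponding to $N_0\times\{0\}$. In particular, $W\setminus N_1$ is diffeomorphic to $\operatorname{int}N_0\times[0,1)$.

**Lemma A.1 (Shrinking).** Let $\Gamma$ be a complex on $S$ such that $\Gamma$ and $\Gamma^*$ are contractible. For every $\epsilon>0$, some admissible map sends $\sigma=\sigma_S$ into $B_\epsilon(|\Gamma|)$.

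**Proof.** For compact $Q,Q'\subseteq\sigma$, write $Q\rightsquigarrow Q'$ if admissible maps send $Q$ into arbitrarily small neighborhoods of $Q'$. This relation is transitive, by uniform continuity. We must show that $\sigma\rightsquigarrow|\Gamma|$.

**Case 1: $|S|\le7$.** The complex $\Gamma^*$ collapses to a vertex. Removing that vertex together with the empty face leaves the void complex. Taking complements and reversing the order gives a sequence of complexes from $2^S$ down to $\Gamma$. Each step has the form
$$\Gamma''=\Gamma'\setminus\{A,A\cup\{v\}\},\qquad A\ne\emptyset,\quad v\notin A.$$

Let $d(q)=\min_{i\in A}q_i$ and $Y(q)=d(q)(e_v-q)$. No face of $\Gamma''$ contains $A$, so $Y$ vanishes on $|\Gamma''|$ and is admissible. The face spanned by $A\cup\{v\}$ is invariant, and on it $\dot d=-d^2$. Its subset $\{d=0\}$ lies in $|\Gamma''|$. Hence $|\Gamma'|\rightsquigarrow|\Gamma''|$, and transitivity finishes this case.

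**Case 2: $|S|\ge8$.** Work in the affine hull of $\sigma$. Let $c$ be the barycenter and $D\subset\operatorname{int}\sigma$ a closed round ball centered at $c$. Let $A\subset\partial D$ be the radial projection of $|\Gamma|$. Let $Q$ be the union of the radial segments joining $A$ to $|\Gamma|$. We show that
$$\sigma\rightsquigarrow D\cup Q\rightsquigarrow Q\rightsquigarrow|\Gamma|.$$

For the first relation, let $d(q)=\operatorname{dist}(q,D\cup Q)$ and use the admissible field $\tfrac12d(q)(c-q)$. Since $D\cup Q$ is star-shaped about $c$, we have $\dot d\le-d^2/2$ along its flow.

For the third relation, use the admissible field $(\min_iq_i)(q-c)$. A point $c+t(a-c)$ with $a\in|\Gamma|$ moves according to $\dot t=t(1-t)/|S|$. On $Q$ the initial value of $t$ is bounded away from zero, so $t\to1$ uniformly.

For the second relation, note that $\partial\sigma\setminus|\Gamma|$ deformation retracts onto the subcomplex of the barycentric subdivision spanned by the proper faces not in $\Gamma$. Complementation identifies this subcomplex with the barycentric subdivision of $\Gamma^*$. Thus both $A$ and $\partial D\setminus A$ are contractible.

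Given $\epsilon>0$, choose a smooth regular neighborhood $N_1\subset B_\epsilon(A)$ of $A$ in $\partial D$, and let $N_0=\partial D\setminus\operatorname{int}N_1$. Both are contractible. The h-cobordism theorem gives a diffeomorphism
$$\Psi:\operatorname{int}N_0\times[0,1)\to D\setminus N_1.$$
The compact set $D\setminus B_\epsilon(A)$ lies in $\Psi(Z\times[0,\beta])$ for some compact $Z$ and some $\beta<1$.

Let $\chi\ge0$ be smooth, compactly supported in $D\setminus N_1$, and equal to one on $\Psi(Z\times[0,\beta])$. Let $Y=\chi\,\Psi_*\partial_t$, where $t$ is the coordinate on $[0,1)$, and set $Y=0$ on $N_1$. Its forward flow preserves $D$. The image of its time-one map misses $\Psi(Z\times[0,\beta])$, because a backward trajectory from that set reaches $t=0$ in time less than one. The image therefore lies in $B_\epsilon(A)$.

The support of $Y$ has positive distance from $Q\cup\partial\sigma$. Set $Y=0$ on that set, and extend $Y$ to a Lipschitz field on $\sigma$ with $\mathbf 1^\top Y=0$. Since the extension vanishes on $\partial\sigma$, we have $|Y_i(q)|\le Lq_i$ for some $L>0$. Hence $Y/L$ is admissible. Its time-$L$ map fixes $Q$ and sends $D$ into $B_\epsilon(A)\subseteq B_\epsilon(Q)$. This proves $D\cup Q\rightsquigarrow Q$. •
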